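\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\op}{o_{\P}}
\newcommand{\Op}{O_{\P}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\D}{\,\mathrm{d}}

\begin{document}

\title{Estimating Dynamic CoVaR Models with Shared Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dynamic models for the Value-at-Risk (VaR) and the systemic risk measure CoVaR are estimated in two steps, and the available theory requires the two equations to have disjoint parameters. We propose an estimator that permits arbitrary parameter sharing, including feedback from the lagged CoVaR to the VaR. For disjoint parameters it coincides with the two-step estimator of Dimitriadis and Hoga. We prove consistency for correctly specified models under equicontinuity, uniform integrability and identification conditions, without assuming stationarity, mixing or a uniform law of large numbers. Asymptotic normality follows under additional smoothness, second-moment and rank conditions when the information matrices converge. The probability levels may tend to one, provided that the expected number $k$ of joint exceedances diverges. Neither this requirement nor the rate $\sqrt k$ can be improved over the class of processes considered. We verify the conditions for the ten-parameter CoCAViaR model under stationary GARCH dynamics with an invertible ARCH matrix. At fixed levels this uses finite variances and a smooth innovation law. At tail levels it uses positive coefficients, Student-type innovations and logarithmic scores.

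\medskip\noindent
\textbf{Keywords:} CoVaR, Elicitability, Estimation, Feedback, Systemic Risk\\
\textbf{JEL classification:} C14, C32, C58, G32
\end{abstract}

\section{Motivation}

The CoVaR of Adrian and Brunnermeier (2016), in the version of Girardi and Erg\"un (2013), is a high quantile of one loss given that a second loss exceeds its VaR. Dimitriadis and Hoga (2022), henceforth DH, forecast the two quantities with autoregressions that extend the CAViaR models of Engle and Manganelli (2004). Estimating these \emph{CoCAViaR} models is difficult because no real-valued score elicits the pair (VaR, CoVaR); see Fissler and Hoga (2024). DH therefore fit the VaR equation first and the CoVaR equation second. Their Theorem~1 gives consistency at fixed probability levels, assuming stationary data and a uniform law of large numbers (ULLN). Their Theorem~3 gives asymptotic normality under mixing and more than three moments.

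Both theorems require that no parameter appear in both equations. This excludes some natural models. If volatility spills over between two assets, as in the GARCH model of Jeantheau (1998), then the VaR depends on the lagged CoVaR and conversely. Each forecast then involves all parameters, but the VaR does not identify all of them, so the first step breaks down. Even the one-way ``SAV-full'' model that DH use in their application lies outside their theory.

To our knowledge, later work has not removed the restriction. Hoga (2026) treats linear CoVaR regressions with persistent predictors and separate coefficients. Francq and Zako\"ian (2025) combine univariate location-scale fits with residual quantiles. Cai, Tan and He (2026) study two-step estimation of separate recursions for the quantile and the expected shortfall. For levels tending to one, there is theory for linear quantile regression (Chernozhukov, 2005) and for static CoVaR estimators (Zhong and Hou, 2025; Wang, Liu and Li, 2026). These results do not cover recursive (VaR, CoVaR) models.

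Our first contribution is an estimator for models with arbitrary parameter sharing. Each candidate parameter selects a set of distress days. We hold these days fixed and ask how far the scores could be lowered by switching to another parameter. The estimator minimizes this regret plus the regret in the VaR score. It needs no bandwidth or penalty constant, and for disjoint parameters it is exactly the DH estimator. Regret criteria go back to Nikaid\^o and Isoda (1955) in game theory, and Antos, Szepesv\'ari and Munos (2008) use a similar difference of losses for Bellman equations. Here the added VaR regret is what secures global identification.

Our second contribution is the asymptotic theory. Theorem~\ref{thm:cons} proves consistency from equicontinuity, uniform integrability and identification by the two forecasts \emph{jointly}. Theorem~\ref{thm:an} adds smoothness, moment and rank conditions and obtains an asymptotically linear expansion, with a normal limit when the information matrices converge. Both results allow incorrect starting values. Both allow the levels $\alpha,\beta$ to approach one as long as $n(1-\alpha)(1-\beta)\to\infty$, a condition that no estimator can dispense with in general. For stationary ergodic models at fixed levels our assumptions are weaker than those of DH, so the results also improve the theory of their own estimator. In particular, two moments replace more than three, and mixing is not needed.

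Section~\ref{sec:model} defines the models and the estimator, and Section~\ref{sec:asy} states the limit theorems. Section~\ref{sec:prim} gives primitive conditions, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Modeling and Estimation}\label{sec:model}

\subsection{The CoVaR}

We observe losses $(X_t,Y_t)$, $t=1,\dots,n$, adapted to a filtration $(\mathcal F_t)$. \emph{Predictable} means $\mathcal F_{t-1}$-measurable, $\E_{t-1}$ is the corresponding conditional expectation, and $\av{\xi_t}=n^{-1}\sum_{t=1}^n\xi_t$. The conditional laws of $X_t$ and $Y_t$ have no atoms in $\R$. We allow the value $-\infty$, so that logarithms of positive parts may be taken. For levels $\alpha,\beta\in(0,1)$ put
\[
p=1-\beta,\qquad q=(1-\alpha)(1-\beta),\qquad m=np,\qquad k=nq .
\]
Define the normalized exceedance indicators
\[
I_t(x)=\1\{X_t>x\}/p,\qquad J_t(x,y)=\1\{X_t>x,\ Y_t>y\}/q,
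\]
and write $\bar I_t,\bar J_t$ for their conditional means given $\mathcal F_{t-1}$. The VaR $v_t^0$ and the CoVaR $c_t^0$ are finite predictable solutions of
\[
\bar I_t(v_t^0)=1,\qquad \bar J_t(v_t^0,c_t^0)=1 .
\]
Thus $m$ is the expected number of VaR exceedances and $k$ is that of joint exceedances.

\subsection{Dynamic Models for VaR and CoVaR}

A model is a pair of predictable functions $v_t(\theta),c_t(\theta)$ that are continuous on a fixed compact set $\Theta\subset\R^d$. These are the forecasts actually computed, with whatever starting values the user chooses. At the true parameter $\theta_0$ they may therefore have an error
\[
e_t=|v_t(\theta_0)-v_t^0|+|c_t(\theta_0)-c_t^0|,
\]
which we will require to be small on average. The levels, the law of the data, the model and $\theta_0$ may all depend on $n$.

We call the model \emph{triangular} if $\Theta=\Theta^v\times\Theta^c$ and $v_t$ depends only on the first block of $\theta=(\theta^v,\theta^c)$. It is \emph{separated} if, in addition, $c_t$ depends only on $\theta^c$. The theory of DH concerns separated models.

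\begin{example}\label{ex:sav}
With $z_t=(|X_t|,|Y_t|)'$, the symmetric absolute value (SAV) CoCAViaR model is
\begin{equation}\label{eq:sav}
\begin{pmatrix}v_t\\ c_t\end{pmatrix}=\omega+Az_{t-1}+B\begin{pmatrix}v_{t-1}\\ c_{t-1}\end{pmatrix},\qquad \omega\in\R^2,\quad A,B\in\R^{2\times2}.
\end{equation}
Imposing $B_{12}=0$ gives the triangular SAV-full model. Imposing also $B_{21}=0$ gives a separated model. We allow all ten parameters to vary.
\end{example}

\subsection{Parameter Estimation}

Consider the average scores
\begin{align*}
V_n(\tau)&=\av{v_t(\tau)+(X_t-v_t(\tau))^+/p},\\
C_n(\theta,\tau)&=\av{\1\{X_t>v_t(\theta)\}\,[c_t(\tau)/p+(Y_t-c_t(\tau))^+/q]}.
\end{align*}
Up to terms that do not involve $\tau$, these are the two scores used by DH, divided by $p$ and $q$. In $C_n$, the first argument selects the distress days and the second supplies the forecast. Define the regrets
\[
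R_n(\theta)=V_n(\theta)-\min_{\tau\in\Theta}V_n(\tau),\qquad
\Gamma_n(\theta)=V_n(\theta)+C_n(\theta,\theta)-\min_{\tau\in\Theta}\{V_n(\tau)+C_n(\theta,\tau)\},
\]
and let $G_n=R_n+\Gamma_n$. Our estimator is any $\hth\in\Theta$ with
\begin{equation}\label{eq:est}
G_n(\hth)\le\inf_{\theta\in\Theta}G_n(\theta)+\op(1/k).
\end{equation}
The tolerance is included because $G_n$ is discontinuous and need not attain its infimum.

In a separated model,
\[
G_n(\theta)=2R_n(\theta)+C_n(\theta,\theta)-\min_\tau C_n(\theta,\tau).
\]
This is nonnegative, and it vanishes exactly when $\theta^v$ minimizes the VaR score and $\theta^c$ minimizes the CoVaR score given $\theta^v$. Hence the minimizers of $G_n$ are precisely the DH estimates.

For shared parameters one could instead solve a set of moment equations, but these need not identify the parameter globally (Dom\'inguez and Lobato, 2004). One could also minimize $(V_n(\theta),C_n(\theta,\theta))$ in the lexicographic order, which is the principle behind the two-step estimator. The next example shows that this can fail.

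\begin{example}\label{ex:lex}
Let all $X_t,Y_t$ be independent standard normal, $\alpha=\beta=1/2$ and $\Theta=[-1/2,1/2]^2$. Take $v_t(\theta)=\theta_1(1+\theta_2\1\{t\text{ even}\})$ and $c_t(\theta)=\theta_2$, so that $\theta_0=0$. For $n\equiv2 \pmod 4$, let $a_n$ and $b_n$ be the sample medians of $X_t$ over the odd and the even dates. Whenever $(a_n,b_n/a_n-1)$ lies in $\Theta$, it is the unique minimizer of $V_n$ and hence the lexicographic estimate. Since $b_n/a_n$ has a Cauchy limit, that estimate is inconsistent. Assumptions~\ref{ass:cons} and~\ref{ass:an} below hold in this example, so \eqref{eq:est} is consistent and asymptotically normal.
\end{example}

\section{Asymptotic Properties of the Estimator}\label{sec:asy}

\subsection{Consistency}

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the data. Conditions at the date $T$ are conditions on time averages, because $\E\xi_T=\E\av{\xi_t}$. We call $\xi_T\ge0$ \emph{uniformly integrable} if $\lim_{N\to\infty}\limsup_n\E[\xi_T\1\{\xi_T>N\}]=0$. A nonnegative random sequence is \emph{bounded away from zero} if its reciprocal is $\Op(1)$.

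Let $\mathcal R_t=[v_t^-,v_t^+]\times[c_t^-,c_t^+]$ be the smallest rectangle containing $(v_t^0,c_t^0)$ and all model values, and let $D_t$ be the sum of its width and height. Put $\Psi_t(x)=I_t(x)+J_t(x,c_t^-)$, with conditional mean $\bar\Psi_t$. Fix a predictable bound $K_t\ge\bar\Psi_t(v_t^-)$, and note that $K_t\ge2$. Define
\begin{align*}
\mu_t(\delta)&=\sup_{|\theta-\tau|\le\delta}\{|v_t(\theta)-v_t(\tau)|+|c_t(\theta)-c_t(\tau)|\},\\
\nu_t(\delta)&=\sup\{|\bar\Psi_t(x)-\bar\Psi_t(x')|:\ x,x'\in[v_t^-,v_t^+],\ |x-x'|\le\delta\}.
\end{align*}
Let $\pi_t(\epsilon)$ be the smallest of the four numbers $|\bar I_t(v_t^0\pm\epsilon)-1|$ and $|\bar J_t(v_t^0,c_t^0\pm\epsilon)-1|$. We measure forecast errors by
\[
d_v(\theta)=\av{1\wedge|v_t(\theta)-v_t^0|},\qquad d_c(\theta)=\av{1\wedge|c_t(\theta)-c_t^0|}.
\]

\begin{assumption}\label{ass:cons}\leavevmode
\begin{enumerate}
\item[(i)] $e_T=\op(1)$.
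\item[(ii)] $K_T(1+D_T)$ is uniformly integrable.
\item[(iii)] $\mu_T(\delta_n)+\nu_T(\delta_n)=\op(1)$ whenever $\delta_n\to0$.
\item[(iv)] For every $\epsilon>0$, $\pi_T(\epsilon)$ is bounded away from zero.
\item[(v)] For every $\epsilon>0$, $\inf_{|\theta-\theta_0|\ge\epsilon}\{d_v(\theta)+d_c(\theta)\}$ is bounded away from zero.
\end{enumerate}
\end{assumption}

Item (i) is correct specification up to starting values. At fixed levels one may take $K_t=2/q$, and (ii) is then a first-moment condition on the range of the model. No moment of the losses is assumed directly. Item (iii) is equicontinuity at a typical date, and (iv) says that the two quantiles are well separated. Item (v) asks only that a wrong parameter distort at least one of the two forecasts.

\begin{thm}\label{thm:cons}
Let $k\to\infty$. Under Assumption~\ref{ass:cons}~(i)--(iv), $d_v(\hth)+d_c(\hth)=\op(1)$. If (v) also holds, then $\hth-\theta_0=\op(1)$.
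\end{thm}
\begin{proof}See Appendix~\ref{app:cons}.\end{proof}

The fitted VaR and CoVaR are thus consistent even when the parameter is not identified. The proof compares the scores with their conditional means, which makes the required ULLN a statement about martingales.

\subsection{Asymptotic Normality}

Write $\dot v_t=\nabla v_t(\theta_0)$, $\dot c_t=\nabla c_t(\theta_0)$ and
\[
\gamma_t(\delta)=\sup_{|\theta-\theta_0|\le\delta}\{|\nabla v_t(\theta)-\dot v_t|+|\nabla c_t(\theta)-\dot c_t|\}.
\]
Distances and Lipschitz constants on $\mathcal R_t$ refer to the $\ell^1$-norm.

\begin{assumption}\label{ass:an}\leavevmode
\begin{enumerate}
\item[(i)] $\Theta$ contains a closed ball $\mathcal N$ of fixed radius around $\theta_0$, on which $v_t$ and $c_t$ are continuously differentiable. Moreover, $\gamma_T(\delta_n)=\op(1)$ whenever $\delta_n\to0$.
\item[(ii)] For some predictable $L_t\ge\sup_{\mathcal N}|\nabla v_t|+\sup_{\mathcal N}|\nabla c_t|$, the variable $K_TL_T^2$ is uniformly integrable and $\sqrt m\,\E[K_TL_Te_T]\to0$.
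\item[(iii)] $\bar I_t$ and $\bar J_t$ are $K_t$-Lipschitz on $\mathcal R_t$. There are predictable $f_t,g_t,h_t\in[0,K_t]$ with $h_t^2\le K_tf_t$ such that $\ell_T(\delta_n)=\op(1)$ whenever $\delta_n\to0$. Here $\ell_t(\delta)$ is the larger of the Lipschitz constants of
\[
\bar I_t(x)+f_tx\qquad\text{and}\qquad\bar J_t(x,y)+h_tx+g_ty
\]
on the part of $\mathcal R_t$ within distance $\delta$ of $(v_t^0,c_t^0)$.
\item[(iv)] The smallest eigenvalue of $H=\av{f_t\dot v_t\dot v_t'+g_t\dot c_t\dot c_t'}$ is bounded away from zero.
\end{enumerate}
\end{assumption}

In smooth cases, $-f_t$ and $-(h_t,g_t)$ are the derivatives of $\bar I_t$ and $\bar J_t$ at the true values. Item (iv) is a joint rank condition, and each of the two summands of $H$ may be singular. Define the five \emph{information matrices}
\begin{gather*}
\Lambda_v=\av{f_t\dot v_t\dot v_t'},\qquad \Lambda_c=\av{g_t\dot c_t\dot c_t'},\qquad \Lambda_\times=\av{(h_t-f_t)\dot c_t\dot v_t'},\\
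\Omega_v=\av{\dot v_t\dot v_t'},\qquad\Omega_c=\av{\dot c_t\dot c_t'}.
\end{gather*}
Put $\Lambda=H+\Lambda_\times$, $\Pi=\Lambda'H^{-1}$ and $M=\Lambda_v+\Pi\Lambda$. Finally, let
\[
Z_v=\av{\dot v_t[I_t(v_t^0)-1]},\qquad Z_c=\av{\dot c_t[J_t(v_t^0,c_t^0)-I_t(v_t^0)]}.
\]

\begin{thm}\label{thm:an}
Let $k\to\infty$ and let Assumptions~\ref{ass:cons} and~\ref{ass:an} hold. Then $M^{-1}=\Op(1)$ and
\begin{equation}\label{eq:lin}
\hth-\theta_0=M^{-1}\{Z_v+\Pi(Z_v+Z_c)\}+\op(k^{-1/2})=\Op(k^{-1/2}).
\end{equation}
If, in addition, the levels converge and the information matrices converge in probability to constants, then $\sqrt k(\hth-\theta_0)\overset{d}{\to}N(0,\Sigma)$. With all quantities at their limits,
\[
\Sigma=M^{-1}\big\{(1-\alpha)\beta\,(\mathrm{Id}+\Pi)\Omega_v(\mathrm{Id}+\Pi)'+\alpha\,\Pi\Omega_c\Pi'\big\}M^{-1}.
\]
The matrix $\Sigma$ is nonsingular if the limiting levels satisfy $0<\alpha<1$ and $\beta>0$.
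\end{thm}
\begin{proof}See Appendix~\ref{app:an}.\end{proof}

\begin{rem}\label{rem:var}
Under the conditions of Theorem~\ref{thm:an}, $\Sigma$ can be estimated by numerical differentiation, as in Newey and McFadden (1994, Section~7). Let $\iota_i$ be the $i$-th unit vector divided by $\sqrt k$. Lemma~\ref{lem:quad} in Appendix~\ref{app:an} and \eqref{eq:lin} give
\begin{align*}
k\{V_n(\hth+\iota_i+\iota_j)-V_n(\hth+\iota_i)-V_n(\hth+\iota_j)+V_n(\hth)\}&=\Lambda_{v,ij}+\op(1),\\
k\{C_n(\hth+\iota_j,\hth+\iota_i)-C_n(\hth+\iota_j,\hth)-C_n(\hth,\hth+\iota_i)+C_n(\hth,\hth)\}&=\Lambda_{\times,ij}+\op(1).
\end{align*}
The first formula, applied to $C_n(\hth,\cdot)$, estimates $\Lambda_c$. Evaluating the gradients at $\hth$ estimates $\Omega_v$ and $\Omega_c$, since $\av{L_t\gamma_t(\delta_n)}=\op(1)$ for $\delta_n\to0$.
\end{rem}

\begin{rem}\label{rem:search}
The proofs use only bounds that are uniform over $\Theta$ and the feasibility of points near $\theta_0$. Theorems~\ref{thm:cons} and~\ref{thm:an} therefore remain true if all minimizations run over a data-dependent compact subset of $\Theta$ that contains $\mathcal N$ with probability tending to one.
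\end{rem}

\subsection{Additional Asymptotic Results}

In triangular models the two-step estimator can still be computed: $\widetilde\theta^v$ minimizes $V_n$, and $\widetilde\theta^c$ minimizes $C_n(\theta,\theta)$ given $\theta^v=\widetilde\theta^v$. The next theorem provides its limit theory when the CoVaR equation contains VaR parameters. Superscripts $1$ and $2$ denote the two blocks.

\begin{thm}\label{thm:tri}
Let the model be triangular, let $k\to\infty$ and let Assumption~\ref{ass:cons} hold. Suppose that $\inf\{d_v(\theta):|\theta^v-\theta_0^v|\ge\epsilon\}$ is bounded away from zero for every $\epsilon>0$. Then $\widetilde\theta-\theta_0=\op(1)$. If Assumption~\ref{ass:an} also holds and the smallest eigenvalue of $\Lambda_v^{11}$ is bounded away from zero, then
\begin{align*}
\widetilde\theta^v-\theta_0^v&=(\Lambda_v^{11})^{-1}Z_v^1+\op(m^{-1/2}),\\
\widetilde\theta^c-\theta_0^c&=(\Lambda_c^{22})^{-1}\{Z_c^2-(\Lambda_c^{21}+\Lambda_\times^{21})(\widetilde\theta^v-\theta_0^v)\}+\op(k^{-1/2}).
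\end{align*}
Under the convergence conditions of Theorem~\ref{thm:an}, the two errors, multiplied by $\sqrt m$ and $\sqrt k$ respectively, are jointly asymptotically normal.
\end{thm}
\begin{proof}See Appendix~\ref{app:an}.\end{proof}

Since $k/m=1-\alpha$, the first step has no asymptotic effect on the second when $\alpha\to1$. We next show that $k$ is the effective sample size for parameter changes that leave the VaR unchanged.

\begin{prop}\label{prop:lower}\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $e_t=0$ for all $t$ and that the conditional laws have positive densities on $\R^2$. Let $\theta_1$ satisfy $v_t(\theta_1)=v_t(\theta_0)$ for all $t$, and put $\Delta=|\theta_1-\theta_0|/2$. There is a law $\P_1$ under which the model is correct with parameter $\theta_1$, such that every estimator $\check\theta$ satisfies
\[
\P\{|\check\theta-\theta_0|\ge\Delta\}+\P_1\{|\check\theta-\theta_1|\ge\Delta\}\ge\frac12\exp\Big\{-\frac k\alpha\,\E\big[(\bar J_T(v_T^0,c_T(\theta_1))-1)^2\big]\Big\}.
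\]
\item[(b)] Let $\alpha,\beta\ge1/2$ and consider the model $v_t=\theta^v$, $c_t=\theta^c$ on $[-1,1]^2$. If $k\not\to\infty$, no estimator is consistent for all sequences of laws satisfying Assumption~\ref{ass:cons}. If $k\to\infty$, none has error $\op(k^{-1/2})$ for all sequences satisfying Assumptions~\ref{ass:cons} and~\ref{ass:an}.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Primitive Conditions}\label{sec:prim}

\subsection{Stationary Models}

Fix $\alpha$, $\beta$ and $\theta_0$. Let $(v_t^*,c_t^*)$ be a model that equals $(v_t^0,c_t^0)$ at $\theta_0$. Suppose that these functions and the conditional law of $(X_t,Y_t)$ form a stationary ergodic sequence. Suppose also that the computed model differs from $(v_t^*,c_t^*)$ by at most $\rho^t\Xi$ on $\Theta$, for a constant $\rho\in(0,1)$ and an integrable variable $\Xi$.

\begin{prop}\label{prop:stat}\leavevmode
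\begin{enumerate}
\item[(a)] Assumption~\ref{ass:cons} holds if $\E\sup_\Theta(|v_1^*|+|c_1^*|)<\infty$, both quantiles are a.s.\ unique, and $(v_1^*(\theta),c_1^*(\theta))=(v_1^0,c_1^0)$ a.s.\ only for $\theta=\theta_0$.
\item[(b)] Suppose further that both models are continuously differentiable on a ball $\mathcal N\subset\Theta$ around $\theta_0$, where their gradients differ by at most $\rho^t\Xi$. Let $\Xi$ and $\sup_{\mathcal N}(|\nabla v_1^*|+|\nabla c_1^*|)$ be square integrable. Let $\bar I_t$ and $\bar J_t$ have continuous partial derivatives bounded by a constant, and let $\E[f_1\dot v_1^*\dot v_1^{*\prime}+g_1\dot c_1^*\dot c_1^{*\prime}]$ be positive definite. Then Assumption~\ref{ass:an} holds and the information matrices converge to constants.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:ver}.\end{proof}

For a stationary ergodic model, the conditions in (a) and (b) follow from Assumptions~1 and~2 of DH, together with the integrability of the CoVaR envelope that their proof uses. Besides separation, we drop the assumed ULLN, mixing, second derivatives and Lipschitz densities. We lower the moment order from more than three to two. We also drop their requirement that the cross-derivative matrix have full rank, which fails whenever $X_t$ and $Y_t$ are conditionally independent, since then $h_t=f_t$. Outside the stationary ergodic setting we do not claim that the two sets of assumptions are nested.

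\subsection{GARCH Models with Spillovers}

Let $(X_t,Y_t)=(\sigma_{1t}\varepsilon_{1t},\sigma_{2t}\varepsilon_{2t})$, where $\sigma_t$ is a stationary solution, depending only on past innovations, of
\[
\sigma_t=\omega_0+A_0z_{t-1}+B_0\sigma_{t-1}.
\]
Here $\omega_0>0$ and $A_0,B_0\ge0$ entrywise, and $A_0$ is invertible. The innovations $\varepsilon_t$ generate the filtration and are i.i.d.\ with a continuous positive density $\psi$. Let $v_\varepsilon,c_\varepsilon>0$ be their VaR and CoVaR. For $\theta=(\omega,A,B)$ put
\[
\sigma_t(\theta)=\omega+Az_{t-1}+B\sigma_{t-1}(\theta),\qquad (v_t(\theta),c_t(\theta))'=\Upsilon\sigma_t(\theta),\qquad\Upsilon=\operatorname{diag}(v_\varepsilon,c_\varepsilon).
\]
This is model \eqref{eq:sav} with coefficients $(\Upsilon\omega,\Upsilon A,\Upsilon B\Upsilon^{-1})$. The rescaling serves only to keep $\Theta$ fixed as the levels change. By Remark~\ref{rem:search}, a user who searches over the coefficients of \eqref{eq:sav} needs to know $v_\varepsilon,c_\varepsilon$ only up to bounded factors. Assume that $\theta_0=(\omega_0,A_0,B_0)$ is interior to $\Theta$ and that the spectral radius $\rho(B)$ is below one on $\Theta$.

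\begin{prop}\label{prop:garch}\leavevmode
\begin{enumerate}
\item[(a)] Fix the levels and start the recursion at $t=1$ from $\omega$ or from a fixed vector. If $\E|z_t|<\infty$, Assumption~\ref{ass:cons} holds. Suppose that $\E|z_t|^2<\infty$ and that the survival functions of $\varepsilon_{1t}$ and $\varepsilon_t$ have bounded continuous partial derivatives. Then Assumption~\ref{ass:an} also holds and the information matrices converge to constants.
\item[(b)] Let all entries of $\theta$ be positive on $\Theta$, and let $\E|z_t|^\eta<\infty$ for some $\eta\in(0,1]$. Let $\psi$ be continuously differentiable, with
\[
\psi(x)\asymp(1+|x|)^{-a-2},\qquad|\nabla\psi(x)|\le C(1+|x|)^{-a-3}
\]
for some $a>0$, as for every bivariate Student density. Start the recursion from zero at date $-b_n$, where the burn-in $b_n$ diverges arbitrarily slowly. Apply the estimator to $\log X_t^+$, $\log Y_t^+$, $\log v_t$ and $\log c_t$. Then there is $\alpha_*<1$ such that Assumptions~\ref{ass:cons} and~\ref{ass:an} hold for all sequences of levels $\alpha,\beta\ge\alpha_*$. Every subsequence has a further subsequence along which the levels and information matrices converge to constants.
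\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:ver}.\end{proof}

In (a), $\Theta$ may contain negative entries, so $B_0$ may have zeros. Theorem~\ref{thm:an} and Remark~\ref{rem:var} then give a Wald test of $B_{12}=B_{21}=0$, the restriction that DH impose. In (b), the losses need not have a mean.

\section{Conclusion}\label{sec:conc}

The lack of a scalar score for (VaR, CoVaR) does not force the two equations to have separate parameters. Minimizing regret extends the two-step estimator to models with shared parameters. Under our assumptions it is consistent and attains the rate $\sqrt k$, which is the best possible over the class considered.

We make no claim of semiparametric efficiency. When $\alpha\to1$, directions identified by the VaR alone may be estimable faster than $\sqrt k$, and we obtain that faster rate only for triangular models. Computing the estimator requires a nested nonconvex optimization. Its finite-sample behavior is not studied here.

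\appendix
\section*{Appendix}
\section*{Notation}

The constants $C,c>0$ do not depend on $n$ and may change between occurrences. Outer probability is understood where needed. We often use the fact that $\av{|\xi_t|}=\op(1)$ if $\xi_T=\op(1)$ and $|\xi_T|$ is uniformly integrable. A random sequence that is $\op(1)$ is bounded by some deterministic $\delta_n\to0$ with probability tending to one. Hence conditions stated for all $\delta_n\to0$ also apply to such sequences.

Write $\G\xi=\av{\xi_t-\E_{t-1}\xi_t}$. By orthogonality, $\E|\G\xi|^2\le\E|\xi_T|^2/n$. If $|\xi_t(s)-\xi_t(s_U)|\le\zeta_t(U)$ for all $s$ in a set $U$ with a chosen point $s_U$, then
\begin{equation}\label{eq:br}
\sup_{s\in U}|\G\xi(s)|\le|\G\xi(s_U)|+|\G\zeta(U)|+2\av{\E_{t-1}\zeta_t(U)}.
\end{equation}
We subtract from $V_n$ and $C_n$ terms that do not involve $\tau$, which leaves both estimators unchanged, and work with
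\begin{equation}\label{eq:int}
V_n(\tau)=\Big\langle\int_{v_t^0}^{v_t(\tau)}[1-I_t(x)]\D x\Big\rangle,\qquad
C_n(\theta,\tau)=\Big\langle\int_{c_t^0}^{c_t(\tau)}[I_t(v_t(\theta))-J_t(v_t(\theta),y)]\D y\Big\rangle.
\end{equation}
Let $\bar V_n,\bar C_n$ be the same expressions with $\bar I_t,\bar J_t$ in place of $I_t,J_t$, and put
\[
C_n^0(\tau)=\Big\langle\int_{c_t^0}^{c_t(\tau)}[1-\bar J_t(v_t^0,y)]\D y\Big\rangle .
\]
By monotonicity, every summand of $\bar V_n$ and of $C_n^0$ is nonnegative.

\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

In this section $k\to\infty$ and Assumption~\ref{ass:cons}~(i)--(iv) holds. Put $\chi_t=\1\{K_t(1+D_t)\le N\}$. By item (ii), $\limsup_n\E[K_TD_T(1-\chi_T)]\to0$ as $N\to\infty$.

\begin{lem}\label{lem:ulln}
$\sup_\Theta|V_n-\bar V_n|+\sup_{\Theta^2}|C_n-\bar C_n|=\op(1)$.
\end{lem}

\begin{proof}
Let $\xi_t(\theta,\tau)$ be the summand of either average in \eqref{eq:int}, and put $\Phi_t=1+\Psi_t(v_t^-)$. Both integrands are bounded by $\Phi_t$, so $|\xi_t|\le D_t\Phi_t$. Since $\Phi_t\le3/q$ and $\E_{t-1}\Phi_t\le2K_t$, we have $\E_{t-1}\Phi_t^2\le6K_t/q$. The dates with $\chi_t=0$ contribute at most $4\E[K_TD_T(1-\chi_T)]$ to $\E\sup|\G\xi|$.

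Cover $\Theta$ by finitely many sets of diameter at most $\delta$, and let $U=U_1\times U_2$ be a product of two of them. For $y\ge c_t^-$,
\begin{equation}\label{eq:mono}
|I_t(x)-I_t(x')|+|J_t(x,y)-J_t(x',y)|\le|\Psi_t(x)-\Psi_t(x')|.
\end{equation}
The oscillation of $\xi_t$ on $U$ is therefore at most
\[
\zeta_t(U)=\mu_t(\delta)\Phi_t+D_t\big\{\Psi_t(\inf\nolimits_{U_1}v_t)-\Psi_t(\sup\nolimits_{U_1}v_t)\big\}\le2D_t\Phi_t .
\]
Each of the finitely many variables $\G(\chi\xi(s_U))$ and $\G(\chi\zeta(U))$ has second moment at most $24N^2/k\to0$. Moreover,
\[
\chi_t\E_{t-1}\zeta_t(U)\le\chi_t\{2K_t\mu_t(\delta)+D_t\nu_t(\mu_t(\delta))\}\le3N .
\]
The middle expression does not depend on $U$. By item (iii) and bounded convergence, its mean at date $T$ vanishes if we let first $n\to\infty$ and then $\delta\to0$. Apply \eqref{eq:br}, take these two limits, and then let $N\to\infty$.
\end{proof}

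\begin{lem}\label{lem:facts}
For every random sequence $\theta_n\in\Theta$, the following statements hold.
\begin{enumerate}
\item[(a)] $\bar V_n(\theta_n)=\op(1)$ if and only if $d_v(\theta_n)=\op(1)$. The same holds for $C_n^0$ and $d_c$.
\item[(b)] If $d_v(\theta_n)=\op(1)$, then $\sup_\tau|C_n(\theta_n,\tau)-C_n^0(\tau)|=\op(1)$.
\item[(c)] If $\theta_n-\theta_0=\op(1)$, then $d_v(\theta_n)+d_c(\theta_n)=\op(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The $t$-th summand of $\bar V_n(\theta)$ is at most $K_t|v_t(\theta)-v_t^0|$. It is at least $\epsilon\pi_t(\epsilon)$ if $|v_t(\theta)-v_t^0|>2\epsilon$. Hence, for $\epsilon,b>0$,
\[
\bar V_n(\theta)\le Nd_v(\theta)+\av{K_tD_t(1-\chi_t)},\qquad
d_v(\theta)\le2\epsilon+\av{\1\{\pi_t(\epsilon)<b\}}+\frac{\bar V_n(\theta)}{\epsilon b}.
\]
Items (ii) and (iv) give the two implications. The same inequalities hold for $C_n^0$ and $d_c$.

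(b) By \eqref{eq:mono} and $\bar I_t(v_t^0)=1$, for $0<\delta\le1$,
\begin{align*}
\sup_\tau|\bar C_n(\theta,\tau)-C_n^0(\tau)|&\le\av{D_t|\bar\Psi_t(v_t(\theta))-\bar\Psi_t(v_t^0)|}\\
&\le\av{K_tD_t(1-\chi_t)}+\av{\chi_tD_t\nu_t(\delta)}+Nd_v(\theta)/\delta .
\end{align*}
Let $n\to\infty$, $\delta\to0$ and $N\to\infty$ in this order, and use Lemma~\ref{lem:ulln}.

(c) If $|\theta-\theta_0|\le\delta_n$, both distances are at most $\av{1\wedge(e_t+\mu_t(\delta_n))}$. This is $\op(1)$ for $\delta_n\to0$, by items (i) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By the two lemmas, $V_n(\theta_0)$ and $C_n(\theta_0,\theta_0)$ are $\op(1)$. Since $\bar V_n,C_n^0\ge0$, both $\min_\tau V_n(\tau)$ and $\min_\tau C_n(\theta_0,\tau)$ are at least $-\op(1)$. Thus $G_n(\theta_0)=\op(1)$. The regrets are nonnegative, so \eqref{eq:est} gives $R_n(\hth)=\op(1)$ and $\Gamma_n(\hth)=\op(1)$.

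The first relation gives $V_n(\hth)\le V_n(\theta_0)+\op(1)$. Hence $\bar V_n(\hth)$, $V_n(\hth)$ and $d_v(\hth)$ are $\op(1)$. Taking $\tau=\theta_0$ in $\Gamma_n(\hth)$ now gives
\[
C_n(\hth,\hth)\le C_n(\hth,\theta_0)+\op(1).
\]
By Lemma~\ref{lem:facts}~(b), $C_n^0(\hth)\le C_n^0(\theta_0)+\op(1)=\op(1)$. Therefore $d_c(\hth)=\op(1)$. Under item (v), this implies $\hth-\theta_0=\op(1)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:an} and~\ref{thm:tri}}\label{app:an}

The lemmas of this section assume $k\to\infty$ and Assumptions~\ref{ass:cons} and~\ref{ass:an}. Write $w=\theta-\theta_0$ and $u=\tau-\theta_0$. Fix any $\delta_n\to0$ and put $\gamma_t=\gamma_t(\delta_n)\le2L_t$. ``Uniformly'' refers to $|w|,|u|\le\delta_n$. By uniform integrability,
\begin{equation}\label{eq:small}
\E\big[\gamma_T^2+K_TL_T\gamma_T+L_T^2\,\ell_T(e_T+L_T\delta_n)\big]\to0 .
\end{equation}
Indeed, each term is $\op(1)$ and at most $CK_TL_T^2$, because $\ell_t\le2K_t$.

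We split each score into a martingale term and a term involving increments of indicators, in the manner of Knight (1998). The next two lemmas handle these terms.

\begin{lem}\label{lem:chain}
Let $\kappa\in\{m,k\}$ and let $\xi_t$ be martingale differences with $\E_{t-1}\xi_t^2\le n/\kappa$. Let $r_t(u)$ be predictable and $\gamma_t$-Lipschitz on $|u|\le\delta_n$, with $r_t(0)=0$. Then $\av{\xi_tr_t(u)}=\op(1/\kappa+|u|^2)$ uniformly.
\end{lem}

\begin{proof}
Let $W=n^{-2}\sum_t\gamma_t^2(\xi_t^2+\E_{t-1}\xi_t^2)$. Since $\E W\le2\E\gamma_T^2/\kappa$, there is $s_n\to0$ such that the event $\mathcal E=\{W\le s_n^2/\kappa\}$ has probability tending to one.

Theorem~2.1 of Bercu and Touati (2008) states that square integrable martingale differences $\Delta_t$ satisfy, for $x,y>0$,
\[
\P\Big\{\Big|\sum_t\Delta_t\Big|\ge x,\ \sum_t(\Delta_t^2+\E_{t-1}\Delta_t^2)\le y\Big\}\le2e^{-x^2/(2y)}.
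\]
It follows that the continuous process $S(u)=\av{\xi_tr_t(u)}\1_{\mathcal E}$ has sub-Gaussian increments for the metric $s_n\kappa^{-1/2}|u-u'|$. For such a process with $S(0)=0$, the mean of $\sup|S|$ is at most a constant times the entropy integral (van der Vaart and Wellner, 1996, Corollary~2.2.8). On a ball of radius $r$ in $\R^d$ this bound is $Cs_n\kappa^{-1/2}r$.

Put $r_j=2^j\kappa^{-1/2}$. Every $u$ satisfies $|u|\le r_j$ for some $j\ge0$ with $r_j^2\le4(1/\kappa+|u|^2)$. Hence
\[
\E\sup_u\frac{|S(u)|}{1/\kappa+|u|^2}\le C\sum_{j\ge0}\frac{s_n\kappa^{-1/2}}{r_j}\le Cs_n\to0 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:ind}
Let $(Q_t,\kappa,a_t,b_t)$ be $(I_t,m,f_t,0)$ or $(J_t,k,h_t,g_t)$, where $I_t$ is regarded as a function of $(x,y)$. Put $Q_t[\theta,\tau]=Q_t(v_t(\theta),c_t(\tau))$, and let $\phi_t$ be $\nabla v_t$ or $\nabla c_t$. Then, uniformly,
\[
\av{\phi_t(\tau)(Q_t[\theta,\tau]-Q_t[\theta_0,\theta_0])}=-\av{\phi_t(\theta_0)(a_t\dot v_t'w+b_t\dot c_t'u)}+\op(\kappa^{-1/2}+|w|+|u|).
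\]
\end{lem}

\begin{proof}
Let $\xi_t(\theta,\tau)$ be the summand on the left, and equip pairs with the norm $r=\max(|w|,|u|)$.

\emph{Conditional mean.} The two points at which $Q_t$ is evaluated lie in $\mathcal R_t$. They are within $L_tr$ of each other and within $e_t+L_t\delta_n$ of $(v_t^0,c_t^0)$. Linearizing $\bar Q_t$, then $v_t$ and $c_t$, and replacing $\phi_t(\tau)$ by $\phi_t(\theta_0)$ gives
\[
|\E_{t-1}\xi_t+\phi_t(\theta_0)(a_t\dot v_t'w+b_t\dot c_t'u)|\le r\{L_t^2\ell_t(e_t+L_t\delta_n)+3K_tL_t\gamma_t\}.
\]
By \eqref{eq:small}, the average of the braces is $\op(1)$. It remains to show that $\G\xi=\op(\kappa^{-1/2}+r)$ uniformly.

\emph{Truncation.} Let $\varpi_n=\E[K_TL_T^2\1\{L_T>\kappa^{1/4}\}]\to0$ and $s_n=\max(\kappa^{-1/4},\varpi_n^{1/2})$. We have $|\xi_t|\le L_tQ_t(v_t^-,c_t^-)$, and this bound has conditional mean at most $K_tL_t$. The dates with $L_t>s_n\sqrt\kappa$ therefore contribute at most $2\varpi_n/(s_n\sqrt\kappa)=o(\kappa^{-1/2})$ to $\E\sup|\G\xi|$. We delete these dates from all averages below.

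\emph{Bracketing.} Fix $\epsilon\in(0,1)$. Let $r_j=2^j\kappa^{-1/2}$ and $\mathcal B_j=\{r\le r_j\wedge\delta_n\}$ for $j\ge0$. Cover $\mathcal B_j$ by at most $N_\epsilon$ subsets $U$ of diameter at most $\epsilon r_j$, where $N_\epsilon$ depends only on $\epsilon$ and $d$. Put
\[
O_t(U)=Q_t\big(\inf\nolimits_Uv_t(\theta),\inf\nolimits_Uc_t(\tau)\big)-Q_t\big(\sup\nolimits_Uv_t(\theta),\sup\nolimits_Uc_t(\tau)\big).
\]
This variable bounds the oscillation of $Q_t[\cdot,\cdot]$ on $U$ and takes values in $\{0,n/\kappa\}$. Its conditional mean is at most $K_tL_t\operatorname{diam}U$. The oscillation of $\xi_t$ on $U$ is at most $\zeta_t(U)=L_tO_t(U)+2\gamma_tO_t(\mathcal B_j)$, and
\[
\E_{t-1}\zeta_t(U)\le r_j(\epsilon K_tL_t^2+4K_tL_t\gamma_t).
\]
Both $|\xi_t(s_U)|$ and $\zeta_t(U)$ are at most $5L_tO_t(\mathcal B_j)$. Since $L_t\le s_n\sqrt\kappa$ at the retained dates, $\G\xi(s_U)$ and $\G\zeta(U)$ have second moments at most
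\[
50\,r_js_n\kappa^{-1/2}\,\E[K_TL_T^2]\le Cs_n2^{-j}r_j^2 .
\]
By Chebyshev's inequality, the probability that any of these variables exceeds $\epsilon r_j$ in norm, for any $j$ and $U$, is at most $CN_\epsilon s_n/\epsilon^2\to0$. Outside this event, \eqref{eq:br} gives, simultaneously for all $j$,
\[
\sup_{\mathcal B_j}|\G\xi|\le r_j\big\{2\epsilon+2\epsilon\av{K_tL_t^2}+8\av{K_tL_t\gamma_t}\big\}.
\]
Every point lies in some $\mathcal B_j$ with $r_j\le\kappa^{-1/2}+2r$. The two averages are $\Op(1)$ and $\op(1)$ respectively, and $\epsilon$ was arbitrary.
\end{proof}

\begin{lem}\label{lem:quad}
We have $Z_v=\Op(m^{-1/2})$ and $Z_c=\Op(k^{-1/2})$. Moreover, uniformly,
\begin{align*}
V_n(\tau)-V_n(\theta_0)&=-u'Z_v+\tfrac12u'\Lambda_vu+\op(1/m+|u|^2),\\
C_n(\theta,\tau)-C_n(\theta,\theta_0)&=-u'Z_c+u'\Lambda_\times w+\tfrac12u'\Lambda_cu+\op(1/k+|w|^2+|u|^2).
\end{align*}
\end{lem}

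\begin{proof}
The variables $\xi_t^v=I_t(v_t^0)-1$ and $\xi_t^c=J_t(v_t^0,c_t^0)-I_t(v_t^0)$ are martingale differences. Direct calculation gives
\begin{equation}\label{eq:var}
\E_{t-1}(\xi_t^v)^2=\beta/p,\qquad\E_{t-1}(\xi_t^c)^2=\alpha/q,\qquad\E_{t-1}\xi_t^v\xi_t^c=0 .
\end{equation}
This proves the orders of $Z_v$ and $Z_c$.

Write $I_t[\theta]=I_t(v_t(\theta))$ and $\tau_s=\theta_0+su$. Substituting $y=c_t(\tau_s)$ in \eqref{eq:int} yields
\begin{align*}
C_n(\theta,\tau)-C_n(\theta,\theta_0)={}&\av{(I_t[\theta_0]-J_t[\theta_0,\theta_0])(c_t(\tau)-c_t(\theta_0))}\\
&+\int_0^1u'\av{\nabla c_t(\tau_s)\{I_t[\theta]-I_t[\theta_0]-J_t[\theta,\tau_s]+J_t[\theta_0,\theta_0]\}}\D s .
\end{align*}
By Lemma~\ref{lem:ind}, the integral equals $u'\Lambda_\times w+\frac12u'\Lambda_cu$ up to the stated remainder. For the first line, monotonicity and the Lipschitz bounds give
\[
\E_{t-1}|I_t[\theta_0]-J_t[\theta_0,\theta_0]+\xi_t^c|\le2K_te_t .
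\]
By Assumption~\ref{ass:an}~(ii), replacing the first factor by $-\xi_t^c$ thus costs $|u|\,\op(m^{-1/2})$. Lemma~\ref{lem:chain}, with $r_t(u)=c_t(\tau)-c_t(\theta_0)-\dot c_t'u$, then reduces the line to $-u'Z_c+\op(1/k+|u|^2)$.

Likewise,
\[
V_n(\tau)-V_n(\theta_0)=\av{(1-I_t[\theta_0])(v_t(\tau)-v_t(\theta_0))}-\int_0^1u'\av{\nabla v_t(\tau_s)(I_t[\tau_s]-I_t[\theta_0])}\D s .
\]
The same three steps apply, now with $\kappa=m$ throughout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
All information matrices are $\Op(1)$, as are $H^{-1}$ and $\av{K_tL_t^2}$.

\emph{Step 1: the inner minimum.} Let $\theta_n=\theta_0+w$ be any random sequence with $w=\op(1)$. Let $\tau_n=\theta_0+u_n$ minimize $F(\tau)=V_n(\tau)+C_n(\theta_n,\tau)$. By Lemmas~\ref{lem:ulln} and~\ref{lem:facts}, $F=\bar V_n+C_n^0+\op(1)$ uniformly on $\Theta$, and $F(\tau_n)\le F(\theta_0)=\op(1)$. Hence $d_v(\tau_n)+d_c(\tau_n)=\op(1)$, and so $u_n=\op(1)$.

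Put $r=k^{-1/2}+|w|$ and $z=Z_v+Z_c-\Lambda_\times w=\Op(r)$. For $u=\op(1)$, Lemma~\ref{lem:quad} gives
\[
F(\theta_0+u)-F(\theta_0)=-u'z+\tfrac12u'Hu+\op(r^2+|u|^2).
\]
The left side is nonpositive at $u_n$, so $u_n=\Op(r)$. Consequently $F(\tau_n)-F(\theta_0)\ge-\frac12z'H^{-1}z-\op(r^2)$. The choice $u=H^{-1}z$ gives the matching upper bound. Since $Hw-z=\Lambda w-Z_v-Z_c$,
\[
\Gamma_n(\theta_n)=F(\theta_n)-F(\tau_n)=\tfrac12(\Lambda w-Z_v-Z_c)'H^{-1}(\Lambda w-Z_v-Z_c)+\op(r^2).
\]
Subtract the same formula for $w=0$ and add the expansion of $V_n$. With $Z=Z_v+\Pi(Z_v+Z_c)=\Op(k^{-1/2})$, we obtain
\begin{equation}\label{eq:G}
G_n(\theta_0+w)-G_n(\theta_0)=-w'Z+\tfrac12w'Mw+\op(1/k+|w|^2).
\end{equation}

\emph{Step 2: invertibility of $M$.} Since $(h_t-f_t)^2\le\max(h_t^2,f_t^2)\le K_tf_t$, the Cauchy--Schwarz inequality gives $|\Lambda_\times x|^2\le\av{K_tL_t^2}\,x'\Lambda_vx$ for all $x$. Also $|\Lambda x|^2\le\|H\|\,x'\Lambda'H^{-1}\Lambda x$. Thus
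\[
|Hx|\le|\Lambda x|+|\Lambda_\times x|\le\big(\|H\|^{1/2}+\av{K_tL_t^2}^{1/2}\big)(x'Mx)^{1/2}.
\]
Assumption~\ref{ass:an}~(iv) now gives $M^{-1}=\Op(1)$.

\emph{Step 3: the expansion.} By Theorem~\ref{thm:cons}, \eqref{eq:G} applies to $\widehat w=\hth-\theta_0$. Comparing $\hth$ with $\theta_0$ in \eqref{eq:est} gives $\widehat w=\Op(k^{-1/2})$. Comparing it with $\theta_0+M^{-1}Z$ then gives
\[
(\widehat w-M^{-1}Z)'M(\widehat w-M^{-1}Z)=\op(1/k),
\]
which proves \eqref{eq:lin}.

\emph{Step 4: the limit law.} By \eqref{eq:var}, the martingale $(\sqrt mZ_v,\sqrt kZ_c)$ has conditional covariance $\operatorname{diag}(\beta\Omega_v,\alpha\Omega_c)$. Its $t$-th increment has norm at most $2L_t/\sqrt k$ and conditional second moment at most $2L_t^2/n$. The Lindeberg sum at threshold $\epsilon$ therefore has mean at most $2\E[L_T^2\1\{2L_T>\epsilon\sqrt k\}]\to0$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary~3.1) says that the Lindeberg condition and convergence of the conditional covariance to a constant imply a centered normal limit with that covariance. Since $k=(1-\alpha)m$, the formula for $\Sigma$ follows.

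\emph{Step 5: nonsingularity.} Consider the limiting matrices. If $\Omega_vx=0$, then $\dot v_T'x=\op(1)$, and uniform integrability gives $\Lambda_vx=0$. In the same way, $\Omega_cy=0$ implies $\Lambda_cy=0$ and $y'\Lambda_\times=0$.

Suppose that $x'M\Sigma Mx=0$ and put $y=\Pi'x$, so that $Hy=\Lambda x$. Then $\Omega_v(x+y)=0$ and $\Omega_cy=0$. Hence
\[
y'Hy=y'\Lambda x=y'\Lambda_vx=-y'\Lambda_vy\le0 .
\]
So $y=0$. This gives $\Lambda x=0$ and $\Lambda_vx=0$, whence $Mx=0$ and $x=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
As $V_n(\widetilde\theta)\le V_n(\theta_0)$, Lemmas~\ref{lem:ulln} and~\ref{lem:facts} give $d_v(\widetilde\theta)=\op(1)$. Thus $\widetilde\theta^v$ is consistent. The first argument of $C_n$ matters only through $\theta^v$, so $\widetilde\theta^c$ minimizes $C_n(\widetilde\theta,(\widetilde\theta^v,\cdot))$. Lemma~\ref{lem:facts} gives
\[
C_n^0(\widetilde\theta)\le C_n^0\big((\widetilde\theta^v,\theta_0^c)\big)+\op(1)=\op(1).
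\]
Hence $d_c(\widetilde\theta)=\op(1)$, and $\widetilde\theta$ is consistent.

Apply the argument of Step~3 to the first expansion in Lemma~\ref{lem:quad}, with $u=(u^v,0)$ and $m$ in place of $k$. This gives the formula for $w^v=\widetilde\theta^v-\theta_0^v=\Op(m^{-1/2})$. In the second expansion take $w=(w^v,0)$ and $u=(w^v,u^c)$. Apart from terms free of $u^c$, it equals
\[
-u^{c\prime}\{Z_c^2-(\Lambda_c^{21}+\Lambda_\times^{21})w^v\}+\tfrac12u^{c\prime}\Lambda_c^{22}u^c+\op(1/k+|u^c|^2).
\]
Since $\Lambda_c^{22}=H^{22}$ has an $\Op(1)$ inverse, the argument of Step~3 applies again. Step~4 gives joint normality.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}[Proof of (a)]
Put $c_t^1=c_t(\theta_1)$ and $q_t=q\bar J_t(v_t^0,c_t^1)\in(0,p)$. Define
\[
\lambda_t=\1\{X_t\le v_t^0\}+\frac q{q_t}\1\{X_t>v_t^0,\,Y_t>c_t^1\}+\frac{p-q}{p-q_t}\1\{X_t>v_t^0,\,Y_t\le c_t^1\}.
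\]
Since $\E_{t-1}\lambda_t=1$, the formula $\mathrm d\P_1=\prod_t\lambda_t\D\P$ defines a law. Under it, the VaR is $v_t^0$ and the CoVaR is $c_t^1$. Using $\log x\le x-1$, we bound the Kullback--Leibler divergence by
\[
\mathrm{KL}(\P,\P_1)=\sum_t\E\Big[q_t\log\frac{q_t}q+(p-q_t)\log\frac{p-q_t}{p-q}\Big]\le\sum_t\frac{\E(q_t-q)^2}{q\alpha}=\frac k\alpha\,\E(q_T/q-1)^2 .
\]
The Bretagnolle--Huber inequality states that $\P(E)+\P_1(E^c)\ge\frac12e^{-\mathrm{KL}(\P,\P_1)}$ for every event $E$ (Tsybakov, 2009, Lemma~2.6). Take $E=\{|\check\theta-\theta_0|\ge\Delta\}$.
\end{proof}

\begin{proof}[Proof of (b)]
Take i.i.d.\ observations with independent shifted logistic components, such that
\[
\bar I_t(x)=\frac1{1-\beta+\beta e^x},\qquad\bar J_t(x,y)=\frac{\bar I_t(x)}{1-\alpha+\alpha e^y}.
\]
Both assumptions hold with $\theta_0=0$, constant $K_t$, $f_t=h_t=\beta$ and $g_t=\alpha$. Let $\theta_1=(0,s)$ with $0<s\le1/2$. Then $\lambda_t\in[e^{-s},e^s]$, and the exponent in (a) is at most $2ks^2$ in absolute value.

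Under $\P_1$ the observations are again i.i.d. Every coordinatewise increment of $\bar I_t$ or $\bar J_t$ changes by a factor in $[e^{-s},e^s]$. So Assumption~\ref{ass:cons} holds at $\theta_1$. If $s\to0$, Assumption~\ref{ass:an} holds too, with the same $f_t,g_t,h_t$. Apply (a) with $s=1/2$ along a subsequence on which $k$ is bounded, or with $s=\min(1/2,k^{-1/2})$ if $k\to\infty$.
\end{proof}

\section{Verifying Assumptions~\ref{ass:cons} and~\ref{ass:an}}\label{app:ver}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Take $K_t$ to be a large constant. Every stationary quantity has a law at date $T$ that does not depend on $n$. Moreover, $\rho^T\Xi\to0$ in $L^1$, and in $L^2$ under (b).

(a) Items (i) and (ii) follow at once. The functions $v_t^*,c_t^*$ are uniformly continuous on $\Theta$. Also, $\nu_t$ is at most $2/q$ times the modulus of continuity of the conditional distribution function of $X_t$. This gives (iii). Uniqueness of the quantiles means $\pi_1(\epsilon)>0$ a.s., which gives (iv). By the uniform ergodic theorem for bounded continuous random functions on a compact set (Ranga Rao, 1962), $d_v+d_c$ converges uniformly to its stationary mean. That mean is continuous and vanishes only at $\theta_0$, which gives (v).

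(b) Continuity of the derivatives gives the conditions on $\gamma_T$ and $\ell_T$. With $L_t=\sup_{\mathcal N}|\nabla v_t^*|+\sup_{\mathcal N}|\nabla c_t^*|+2\rho^t\Xi$, the variable $L_T^2$ is uniformly integrable. By Cauchy--Schwarz, $\E[K_TL_Te_T]\le Cn^{-1}\sum_t\rho^t=O(1/n)$. Since joint probabilities are at most marginal ones, $h_t\le f_t/(1-\alpha)$, so $h_t^2\le K_tf_t$ for a large constant $K_t$. The ergodic theorem gives convergence of the information matrices and hence item (iv).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:garch}]
Put $W_t=1+|X_t|+|Y_t|$. Choose $\rho<1$ with $\rho^2>\max_\Theta\rho(B)$, and let $s_t=\sum_{j\ge0}\rho^jW_{t-1-j}$. By compactness, $B^j$ and its first two derivatives in $B$ are $O(\rho^{2j})$, uniformly on a neighborhood of $\Theta$. The stationary model
\[
\sigma_t^*(\theta)=\sum_{j\ge0}B^j(\omega+Az_{t-1-j})
\]
and its first two derivatives are therefore bounded by $Cs_t$. It satisfies $\sigma_t^*(\theta_0)=\sigma_t$.

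\emph{Identification.} We first show that
\begin{equation}\label{eq:id}
\widetilde\omega+\widetilde Az_t+\widetilde B\sigma_t=0\ \text{ a.s.}\quad\Longrightarrow\quad(\widetilde\omega,\widetilde A,\widetilde B)=0 .
\end{equation}
Given $\mathcal F_{t-1}$, the vector $z_t$ has a density and $\sigma_t$ is known, so $\widetilde A=0$. Given $\mathcal F_{t-2}$, the vector $\sigma_t$ has a density because $A_0$ is invertible. So $\widetilde B=0$ and $\widetilde\omega=0$.

If $\sigma_t^*(\theta)=\sigma_t$ a.s., subtracting the two recursions and using \eqref{eq:id} gives $\theta=\theta_0$. If the derivative of $\sigma_t^*$ at $\theta_0$ vanishes a.s.\ in some direction, differentiating the recursion and using \eqref{eq:id} shows that this direction is zero. Both statements carry over to logarithms.

\emph{Part (a).} The effect of the starting value on the model and its gradient is at most $C\rho^ts_1$. The variable $s_1$ has a first or second moment whenever $|z_t|$ does. The conditional survival functions are those of the innovations, rescaled by $\sigma_t\ge\omega_0$. Since $\psi$ is continuous and positive, the quantiles are unique and, under the smoothness condition, $f_t,g_t>0$. Proposition~\ref{prop:stat} applies.

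\emph{Part (b): the model.} From now on, all quantities in the assumptions refer to the logarithmic scale. The next two bounds adapt arguments for univariate GARCH models by Berkes, Horv\'ath and Kokoszka (2003) and Francq and Zako\"ian (2004).

The computed model $\sigma_t(\theta)$ consists of the terms $j<t+b_n$ of the series above. On a compact neighborhood of $\Theta$, the entries of the Perron vector of $B$ have bounded ratios. Hence both components of $B^j(\omega+Az_{t-1-j})$ are of exact order $\rho(B)^jW_{t-1-j}$. The entries of $B^j$ are polynomials of degree $j$ with nonnegative coefficients, so $0\le\partial B^j/\partial B_{il}\le jB^j/B_{il}$. Splitting the differentiated series at any $N\ge1$, and using $\sigma_{it}(\theta)\ge c$, gives
\[
|\nabla\log\sigma_{it}(\theta)|\le C(N+\rho^Ns_t).
\]
The same holds for $\sigma_t^*$. Choosing $N$ of order $1+\log s_t$, we may take $L_t=C(1+\log s_t)$. As $\E s_t^\eta<\infty$, this variable has all moments. For small $\delta$ we also have
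\[
D_t\le CL_t,\qquad\mu_t(\delta)\le L_t\delta,\qquad\gamma_t(\delta)\le Cs_t^2\delta .
\]
The omitted part of the series and its gradient are at most $C\rho^ts_t$. So the computed and stationary logarithmic models, and their gradients, differ by $\op(1)$ at date $T$, uniformly on $\Theta$. Moreover,
\[
e_t\le2\log(1+C\rho^ts_t)\le C(\rho^ts_t)^{\eta/2},\qquad\text{so that}\qquad\sum_t(\E e_t^2)^{1/2}\le C .
\]

Next let $\varrho_t=\max_i\sup_\Theta\sigma_{it}/\sigma_{it}(\theta)\ge1$. Fix $N$ and let $n$ be so large that $b_n\ge N$. Both components of $\sigma_t(\theta)$ are at least $c_N\sum_{l=1}^NW_{t-l}$. For each $l\le N$,
\[
\sigma_t=\sum_{j<l}B_0^j(\omega_0+A_0z_{t-1-j})+B_0^l\sigma_{t-l},\qquad|\sigma_{t-l}|\le C\sigma_{1,t-l}=\frac{C|X_{t-l}|}{|\varepsilon_{1,t-l}|}.
\]
Hence $\varrho_t\le C_N(1+1/\max_{l\le N}|\varepsilon_{1,t-l}|)$. The density of $\varepsilon_{1t}$ is bounded, so $\P\{\varrho_t>x\}\le C_Nx^{-N}$. Since $N$ is arbitrary, every moment of $\varrho_t$ is bounded uniformly in $t$ for large $n$.

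\emph{Part (b): the innovations.} Let $\bar F$ and $\bar F_1$ be the survival functions of $\varepsilon_t$ and $\varepsilon_{1t}$. For $x,y\ge0$ and $r=1+x+y$, integrating the bounds on $\psi$ gives
\[
\bar F\asymp r^{-a},\qquad-\partial_i\bar F\asymp r^{-a-1},\qquad|\partial_i\partial_j\bar F|\le Cr^{-a-2}.
\]
The same bounds hold for $\bar F_1$ with $r=1+x$. On the logarithmic scale,
\[
\bar I_t(v_t^0+x)=\bar F_1(v_\varepsilon e^x)/p,\qquad\bar J_t(v_t^0+x,c_t^0+y)=\bar F(v_\varepsilon e^x,c_\varepsilon e^y)/q .
\]
These functions are nonrandom and equal one at the origin. Their first and second derivatives are bounded by $C$ times the functions themselves, uniformly in the levels. In particular, $\ell_t(\delta)\le C\delta$ for $\delta\le1$.

Choose $\alpha_*$ so large that $v_\varepsilon\ge1$ and $\bar F(v_\varepsilon,v_\varepsilon)\ge cp\ge q$ for $\alpha,\beta\ge\alpha_*$. Then $c_\varepsilon\ge v_\varepsilon$. The slopes
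\[
f_t\asymp\frac{v_\varepsilon}{1+v_\varepsilon},\qquad g_t\asymp\frac{c_\varepsilon}{1+v_\varepsilon+c_\varepsilon}
\]
are thus bounded away from zero and infinity, and $h_t\le C$. Together with the bound on $\ell_t$ and monotonicity, this proves Assumption~\ref{ass:cons}~(iv).

On $\mathcal R_t$ we have $x,y\ge-\log\varrho_t$. By monotonicity and the bound on the logarithmic derivatives, the two functions and their gradients are at most $C\varrho_t^C$ there. So $K_t=C\varrho_t^C$ is admissible, and $\nu_t(\delta)\le2K_t\delta$.

All moments of $K_t$, $L_t$ and $D_t$ are now bounded for large $n$, and $\E[K_TL_Te_T]=O(1/n)$ by Cauchy--Schwarz. This proves items (i)--(iii) of both assumptions. The logarithmic forecast errors and gradients do not involve the levels. The ergodic theorem and the identification argument therefore give Assumption~\ref{ass:cons}~(v), and convergence of $\Omega_v,\Omega_c$ to limits with a positive definite sum. Since $H\ge c(\Omega_v+\Omega_c)$, Assumption~\ref{ass:an}~(iv) follows. Finally, $\av{\dot c_t\dot v_t'}$ converges too, and $f_t,g_t,h_t$ are bounded numbers that depend only on $n$. They and the levels converge along subsequences.
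\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Adrian, T. and Brunnermeier, M.~K. (2016). CoVaR. \emph{American Economic Review} 106, 1705--1741.

Antos, A., Szepesv\'ari, C. and Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning} 71, 89--129.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability} 18, 1848--1869.

Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.

Cai, P., Tan, K.~M. and He, X. (2026). Estimation and inference for the joint autoregressive quantile-expected shortfall model. arXiv:2610.25730.

Chernozhukov, V. (2005). Extremal quantile regression. \emph{Annals of Statistics} 33, 806--839.

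Dimitriadis, T. and Hoga, Y. (2022). Dynamic CoVaR modeling and estimation. arXiv:2206.14275. Numbering refers to the revised version.

Dom\'inguez, M.~A. and Lobato, I.~N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.

Engle, R.~F. and Manganelli, S. (2004). CAViaR: conditional autoregressive value at risk by regression quantiles. \emph{Journal of Business \& Economic Statistics} 22, 367--381.

Fissler, T. and Hoga, Y. (2024). Backtesting systemic risk forecasts using multi-objective elicitability. \emph{Journal of Business \& Economic Statistics} 42, 485--498.

Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.

Francq, C. and Zako\"ian, J.-M. (2025). Inference on dynamic systemic risk measures. \emph{Journal of Econometrics} 247, 105936.

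Girardi, G. and Erg\"un, A.~T. (2013). Systemic risk measurement: multivariate GARCH estimation of CoVaR. \emph{Journal of Banking \& Finance} 37, 3169--3180.

Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hoga, Y. (2026). Persistence-robust break detection in predictive CoVaR regressions. arXiv:2410.05861, revised version.

Jeantheau, T. (1998). Strong consistency of estimators for multivariate ARCH models. \emph{Econometric Theory} 14, 70--86.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26, 755--770.

Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.

Nikaid\^o, H. and Isoda, K. (1955). Note on non-cooperative convex games. \emph{Pacific Journal of Mathematics} 5, 807--815.

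Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Annals of Mathematical Statistics} 33, 659--680.

Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, Z., Liu, Y. and Li, D. (2026). CoVaR under asymptotic independence. arXiv:2602.10484.

Zhong, Q. and Hou, Y. (2025). Nonparametric inference for extreme CoVaR and CoES. arXiv:2511.17180.

\endgroup
\end{document}
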